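# Minima and Maxima Suffice: A Short Proof of Universality for Convolutional Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Koren and Lanthaler that a convolutional neural operator with a *full field of view* is universal. Two finite subcovers show that the target operator is close to a finite *min–max of affine operators*, and a single limit turns this formula into a network. The proof needs neither the Stone–Weierstrass theorem nor closure of the network class under sums and products. It covers vector-valued functions, signed and factorized kernels, any fixed depth, and any continuous non-polynomial activation. The same two steps also give a necessary and sufficient condition for universality in terms of the supports of the kernels.

## 1 Introduction

Neural operators (NOs) learn maps between function spaces, such as the solution operators of partial differential equations. In many of them, different points of the domain communicate only through convolutions. Fourier, factorized Fourier and state space neural operators are all of this type, with different parametrizations of the kernel.

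Koren and Lanthaler (2026) showed that universality depends very little on this parametrization. The depth and the spatial profile of each kernel can be fixed in advance, provided that the iterated kernel has full support. Their proof checks the hypotheses of the Stone–Weierstrass theorem for the class of all networks. This takes separate constructions for sums, for approximate products, for distinguishing two positions, and for distinguishing two inputs.

This paper replaces those constructions with one formula. Let $T$ be the composition of the convolutions in the hidden layers. We show that, uniformly on a compact set of inputs, a continuous operator $\mathcal G$ satisfies

$$
\mathcal G(u)\;\approx\;\min_{j\le n}\,\max_{k\le m}\Big\{\mathcal G(w_j)+B_k\,T\big(\phi_k\,(u-w_j)\big)\Big\} \tag{1}
$$

for suitable reference inputs $w_j$, scalar functions $\phi_k$ and matrices $B_k$. The right-hand side already has the shape of the architecture. The lifting layer forms the functions $\phi_k(u-w_j)$, the hidden layers apply $T$, and the projection layer takes the min–max.

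## 2 Related Work

### 2.1 Universality of Neural Operators

Universal approximation of operators goes back to Chen and Chen (1995), and was proved for the Fourier neural operator by Kovachki et al. (2021). Lanthaler et al. (2023) showed that a constant kernel suffices. They use an encoder–decoder reduction on Lipschitz domains, which also handles $C^s$ and Sobolev norms. For general fixed kernels, the only earlier proof we know is that of Koren and Lanthaler (2026). We keep two of their ideas: multiplying by a test function in the lifting layer, and making the hidden layers imitate their linear part.

For transformers on finitely many tokens, Cheng et al. (2025) derive universality from connectivity of the attention patterns. The condition in Section 4.2 is a continuum analogue of theirs.

### 2.2 Min–Max Formulas

Writing a function as an envelope of cones is due to McShane (1934). Min–max representations by affine maps appear in Evans and Souganidis (1984). The closest formula to (1) that we know is that of Guillen and Schwab (2016, Lemma 2.4 and Theorem 1.8), who write certain Lipschitz operators as $I(u)=\min_w\max_\Lambda\{I(w)+\Lambda(u-w)\}$. Their linear maps $\Lambda$ come from derivatives of $I$. In (1), the operator is only continuous, and the linear maps must come from the architecture. Taking a finite maximum and then a finite minimum by compactness is the classical lattice argument of Kakutani (1941) and Stone (1948). Our contribution is to apply it directly to these affine operators.

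## 3 Methodology

### 3.1 Problem Formulation

Let $D$ be a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d$. Vectors carry the maximum norm, and $\|\cdot\|$ is the supremum norm on $D$. Minima, maxima and inequalities are taken pointwise and componentwise. Operators on $C(D)$ act componentwise on vector-valued functions.

Fix a depth $L\ge1$ and scalar kernels $g_1,\dots,g_L$, and put

$$
T_\ell v(x)=\int_D g_\ell(x-y)\,v(y)\,dy,\qquad T=T_L\cdots T_1 .
$$

Each kernel is an integrable function or, more generally, a finite signed measure, which allows the Dirac factors of factorized architectures. Thus $T_\ell$ is bounded in the supremum norm. Like Koren and Lanthaler, we work with continuous hidden states, so $T_\ell$ is understood to map $C(D)$ into itself. This is automatic for integrable kernels, and for factorized kernels on boxes and tori.

Let $\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial. A **convolutional NO** of width $H$ is a map $\Psi$ given by

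$$
h_0(x)=R(u(x),x),\qquad h_\ell=\sigma\big(W_\ell h_{\ell-1}+A_\ell T_\ell h_{\ell-1}+b_\ell\big),\qquad \Psi(u)(x)=Q(h_L(x)). \tag{2}
$$

Here $R$ and $Q$ are shallow networks of width $H$, and $W_\ell,A_\ell\in\mathbb R^{H\times H}$ and $b_\ell\in\mathbb R^H$ are free. The matrix-valued kernels are therefore $g_\ell A_\ell$ with $g_\ell$ fixed, as in the original proof. On the torus, $R$ receives $x$ through the sines and cosines of its coordinates.

### 3.2 Shallow Networks

We quote one approximation result (Leshno et al., 1993; Pinkus, 1999, Theorem 3.1): for $\sigma$ as above, the functions $\xi\mapsto\sigma(c\cdot\xi+b)$ span a dense subspace of $C(\mathbb R^N)$ for uniform convergence on compact sets. Applying it to each component, after Tietze extension, gives the form we use.

**(UA)** *A continuous map from a closed set $Z\subset\mathbb R^N$ to $\mathbb R^M$ is the limit, uniformly on bounded subsets of $Z$, of a sequence of shallow networks $\xi\mapsto C\sigma(U\xi+b)$.*

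## 4 Theory

### 4.1 Universality from a Full Field of View

**Definition.** The architecture has a **full field of view** if, at every output point, the kernel of $T$ has all of $D$ as its support.

**Theorem 4.1** (Koren and Lanthaler, 2026). *Convolutional NOs with a full field of view, factorized or not, approximate every continuous operator uniformly on compact sets.*

Appendix A.3 contains the precise statement and the complete proof. The two proofs compare as follows.

| Task | Koren and Lanthaler | This paper |
|---|---|---|
| Density | Stone–Weierstrass for approximate algebras | Two finite subcovers |
| Sums and products of networks | Parallelization and approximate multiplication | Not needed |
| Distinguishing positions | A separate network | Not needed |
| Distinguishing inputs | A cutoff and a threshold, tracked through approximations | An exact linear test |
| Hidden layers | Linearization two layers at a time, with bias corrections | One limit, taken at the end |

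### 4.2 An Exact Criterion

The term $W_\ell h_{\ell-1}$ lets information bypass a convolution, and the kernel of $T$ does not record this. Define the **receptive field** of $x$ as the set of points from which $x$ can be reached if, in each layer, one either stays in place or moves along the support of the kernel.

**Theorem 4.2.** *The architecture (2) is universal if and only if the receptive field of every point is dense in $D$.*

This is proved in Appendix A.4. It is not used in the proof of Theorem 4.1.

## 5 Conclusion and Future Work

The universality of convolutional NOs follows from the finite formula (1) and the classical theorem on shallow networks. The same argument identifies exactly which fixed kernels give a universal architecture.

Like the original proof, ours gives no bound on the width. Estimating the numbers $n$ and $m$ in (1) for specific kernels and input classes would be a first step towards such a bound.

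## Appendix A: Proofs of Universality

### A.1 The Full Field of View Hypothesis

Write $Tv(x)=\int_D v\,d\mu_x$. The finite signed measure $\mu_x$ is the iterated kernel seen from $x$. Koren and Lanthaler write it as $\bar g(x-y)\,dy$, where $\bar g=g_L*\dots*g_1$.

**Definition (precise).** The architecture has a full field of view if $\operatorname{supp}\mu_x=D$ for every $x\in D$.

**Remark 1.** This is the hypothesis in the form that the original proof uses. On the torus it says that $\bar g$ has full support. On subsets of $\mathbb R^d$ it makes two conventions explicit, and the theorem fails without either of them.

- *The intermediate integrals in $\bar g$ run over $D$.* Take $D=[0,1]\cup[3,4]$ and five kernels $1_{[-1,1]}$. Their convolution over $\mathbb R$ is positive on $D-D$, yet the two intervals never communicate.
- *Support means the support of a measure.* For $D=[0,1]\cup\{2\}$ and a constant kernel, the value $u(2)$ cannot affect the output at $0$.

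We need one property of the support of a finite signed measure $\mu$ on $D$.

**(S)** *If $f\in C(D)$ is nonzero at some point of $\operatorname{supp}\mu$, then $\int_D\phi f\,d\mu\ne0$ for some $\phi\in C(D)$.*

Indeed, $|f|>0$ on a neighbourhood of that point, and this neighbourhood has positive $|\mu|$-measure. So $f\mu$ is a nonzero measure and cannot annihilate $C(D)$.

### A.2 Intuition for the Min–Max Formula

Fix $x$ and picture the graph of $u\mapsto\mathcal G(u)(x)$. Place a cone with its tip on the graph at each reference input $w_j$. If the cones are steep enough, none dips more than $\epsilon$ below the graph. If there are enough of them, their minimum is nowhere more than $\epsilon$ above it. Each cone is a maximum of affine functions, and a full field of view supplies enough such functions to make the cones steep.

### A.3 The Universality Theorem

**Theorem A.1.** *Assume a full field of view. Let $\mathcal G:C(D;\mathbb R^{d_i})\to C(D;\mathbb R^{d_o})$ be continuous, let $\mathcal K\subset C(D;\mathbb R^{d_i})$ be compact, and let $\epsilon>0$. Then some convolutional NO $\Psi$ of the form (2) satisfies*

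$$
\sup_{u\in\mathcal K}\|\mathcal G(u)-\Psi(u)\|\le\epsilon .
$$

#### A.3.1 Proof of Theorem A.1

**The min–max formula.** The first step involves no networks.

**Lemma A.2.** *Let $\mathcal S$ be a family of bounded linear operators on $C(D)$. Suppose that for each $x\in D$ and each nonzero $f\in C(D)$, some $S\in\mathcal S$ has $Sf(x)\neq0$. Then, for $\mathcal G,\mathcal K,\epsilon$ as above, there are finitely many $w_j\in\mathcal K$, $S_k\in\mathcal S$ and $B_k\in\mathbb R^{d_o\times d_i}$ such that*

$$
F(u)=\min_j\max_k\big\{\mathcal G(w_j)+B_kS_k(u-w_j)\big\} \tag{3}
$$

*satisfies $\|F(u)-\mathcal G(u)\|\le\epsilon$ for all $u\in\mathcal K$.*

*Proof.* For every $(u,w,x)\in\mathcal K\times\mathcal K\times D$ there are $S\in\mathcal S$ and a matrix $B$ with

$$
\mathcal G(w)(x)+BS(u-w)(x)=\mathcal G(u)(x).
$$

If $u=w$, any choice works. Otherwise some $S$ makes the vector $S(u-w)(x)$ nonzero, and some $B$ maps this vector to $\mathcal G(u)(x)-\mathcal G(w)(x)$.

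With $B$ and $S$ fixed, the two sides differ by less than $\epsilon$ on a neighbourhood of $(u,w,x)$. Finitely many such neighbourhoods cover $\mathcal K\times\mathcal K\times D$. The corresponding pairs $(B_k,S_k)$ give

$$
E(u,w):=\max_k\big\{\mathcal G(w)+B_kS_k(u-w)\big\}\;\ge\;\mathcal G(u)-\epsilon\qquad\text{for all }u,w\in\mathcal K .
$$

The map $E$ is continuous and $E(w,w)=\mathcal G(w)$. Hence the open sets $\{u\in\mathcal K:\|E(u,w)-\mathcal G(u)\|<\epsilon\}$, indexed by $w\in\mathcal K$, cover $\mathcal K$. Let $w_1,\dots,w_n$ index a finite subcover. In the minimum $F(u)=\min_jE(u,w_j)$, every term is at least $\mathcal G(u)-\epsilon$, and some term is at most $\mathcal G(u)+\epsilon$. ∎

**From continuous maps to networks.** The second step lets us use arbitrary continuous maps in place of the pointwise parts of (2).

**Lemma A.3.** *Let $r$ be a continuous vector-valued map on $\mathbb R^{d_i}\times D$. Let $p_1,\dots,p_L,q$ be continuous maps between Euclidean spaces of matching dimensions. Then the operator $F$ defined by*

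$$
v_0(x)=r(u(x),x),\qquad v_\ell=p_\ell(v_{\ell-1},T_\ell v_{\ell-1}),\qquad F(u)=q(v_L) \tag{4}
$$

*is a uniform limit on $\mathcal K$ of convolutional NOs.*

*Proof.* By (UA), choose shallow networks $r^s,p_\ell^s,q^s$ that converge to $r,p_\ell,q$ uniformly on bounded sets as $s\to\infty$. Let $v_\ell^s$ be the states they produce in (4), viewed as functions of $(u,x)\in\mathcal K\times D$.

We claim that $v_\ell$ is bounded and $v^s_\ell\to v_\ell$ uniformly. This holds for $\ell=0$ because $\mathcal K$ is bounded. Suppose it holds for $\ell-1$. Since $T_\ell$ is bounded, the pairs $(v^s_{\ell-1},T_\ell v^s_{\ell-1})$ converge uniformly to $(v_{\ell-1},T_\ell v_{\ell-1})$ and eventually take values in a fixed closed ball. On that ball, $p_\ell$ is uniformly continuous and $p_\ell^s\to p_\ell$ uniformly. This proves the claim for $\ell$. In the same way, $q^s(v_L^s)\to q(v_L)$ uniformly.

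Now fix $s$ and write $p_\ell^s(\xi,\xi')=C_\ell\,\sigma(U_\ell\xi+V_\ell\xi'+b_\ell)$. Put $C_0=I$ and $h_0=v_0^s$. Constant matrices commute with $T_\ell$, so $v_\ell^s=C_\ell h_\ell$, where

$$
h_\ell=\sigma\big(U_\ell C_{\ell-1}\,h_{\ell-1}+V_\ell C_{\ell-1}\,T_\ell h_{\ell-1}+b_\ell\big).
$$

Thus $u\mapsto q^s(v_L^s)$ has the form (2), with the shallow networks $R=r^s$ and $Q=q^s\circ C_L$. Padding the weights with zeros gives all layers a common width $H$ without changing the output. ∎

**Combining the two steps.** By (S) and the full field of view, the operators $f\mapsto T(\phi f)$ with $\phi\in C(D)$ satisfy the hypothesis of Lemma A.2. So $\mathcal G$ is within $\epsilon/2$ on $\mathcal K$ of an operator $F$ of the form (3), with $S_kf=T(\phi_kf)$.

This $F$ has the form (4). Split the state into two blocks $(a,z)$, and take

$$
\begin{aligned}
r(\eta,x)&=\Big(\big(\mathcal G(w_j)(x)\big)_j,\ \big(\phi_k(x)(\eta-w_j(x))\big)_{j,k}\Big),\\
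p_\ell\big((a,z),(a',z')\big)&=(a,z'),\\
q(a,z)&=\min_j\max_k\,\{a_j+B_kz_{jk}\}.
\end{aligned}
$$

Layer $\ell$ keeps $a$ and applies $T_\ell$ to $z$, so the final state has $a_j=\mathcal G(w_j)$ and $z_{jk}=T(\phi_k(u-w_j))$. Lemma A.3 now gives a convolutional NO within $\epsilon/2$ of $F$ on $\mathcal K$. This proves Theorem A.1. ∎

### A.4 A Necessary and Sufficient Condition

Write $T_\ell v(x)=\int_Dv\,d\mu_{\ell,x}$, and define the receptive fields by

$$
N_0(x)=\{x\},\qquad N_\ell(x)=\bigcup_{y\,\in\,\{x\}\,\cup\,\operatorname{supp}\mu_{\ell,x}}N_{\ell-1}(y).
$$

**Theorem A.4.** *In the setting of Section 3.1, the conclusion of Theorem A.1 holds for all $\mathcal G,\mathcal K,\epsilon$ if and only if $N_L(x)$ is dense in $D$ for every $x\in D$.*

*Proof.* **Necessity.** By induction on $\ell$, the value $h_\ell(x)$ in (2) depends only on the restriction of $u$ to $N_\ell(x)$. Suppose that $y_0\in D$ lies outside the closure of $N_L(x)$, and let every component of $w$ equal $\operatorname{dist}(\cdot,N_L(x))$. Then $\Psi(w)(x)=\Psi(0)(x)$ for every $\Psi$, although $w(y_0)\ne0$. So the operator whose output components all equal the constant $|u(y_0)|$ cannot be approximated on $\mathcal K=\{0,w\}$.

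**Sufficiency.** Call $P_\ell\cdots P_1$ a *word* of length $\ell$ if each factor $P_t$ is either the identity or a map $f\mapsto T_t(\phi_tf)$ with $\phi_t\in C(D)$. We claim that if $f\in C(D)$ is nonzero somewhere on $N_\ell(x)$, then some word $S$ of length $\ell$ has $Sf(x)\ne0$.

For $\ell=0$, take the empty word. For $\ell\ge1$, induction gives a point $y\in\{x\}\cup\operatorname{supp}\mu_{\ell,x}$ and a word $S'$ of length $\ell-1$ with $S'f(y)\neq0$. If $y=x$, take $P_\ell=I$. Otherwise (S) gives $\phi_\ell$ with $T_\ell(\phi_\ell S'f)(x)\ne0$. This proves the claim.

Since every $N_L(x)$ is dense, Lemma A.2 applies to the words of length $L$. It gives an approximant (3) with $S_k=P_{k,L}\cdots P_{k,1}$. Let $\phi_{k,\ell}$ be the multiplier in $P_{k,\ell}$, taken to be $1$ for an identity factor and for $\ell=L+1$.

To write this approximant in the form (4), let the block $a$ hold all the values $\mathcal G(w_j)(x)$ and $\phi_{k,\ell}(x)$. We arrange that, after layer $\ell$,

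$$
z_{jk}=\phi_{k,\ell+1}\,P_{k,\ell}\cdots P_{k,1}(u-w_j).
$$

For $\ell=0$ this is a continuous function of $(u(x),x)$, so $r$ can produce it. The map $p_\ell$ keeps $a$, selects $z_{jk}$ or $T_\ell z_{jk}$ according to the type of $P_{k,\ell}$, and multiplies by the stored value $\phi_{k,\ell+1}(x)$. The map $q$ is the same as before. All these maps are continuous, so Lemma A.3 completes the proof. ∎

**Remark 2.** On $D=[0,1]$, consider a forward scan $T_1v(x)=\int_0^xv$ followed by a backward scan $T_2v(x)=\int_x^1v$. Then $N_2(x)=D$ for every $x$, so the architecture is universal, even though the kernel of $T$ vanishes at the output point $x=1$. With forward scans alone, $N_L(x)=[0,x]$ at every depth, and universality fails. This agrees with the unidirectional ablation of Koren and Lanthaler (2026).
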